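# Small-bandwidth Structure-aware Filtering with Tiny Perturbations Covers a Curved Manifold from Every Nearby Start

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structure-aware filtering (SAF) denoises a point set by combining attraction to the data with repulsion among the output points. Its original analysis covers Gaussian densities around a hyperplane. We analyze the finite algorithm with Gaussian kernels on any smooth closed connected manifold, for small bandwidths, Gaussian noise of at most comparable size, and enough data. Suppose that the repulsion is below half of the hyperplane threshold, the steps are small, and the points receive tiny random perturbations. Then every initial configuration near the manifold, even one repeated point, turns in polynomial time into a thin sample with an explicit density in every ball slightly larger than the bandwidth. This holds with high probability at each later iteration, and the number of output points required is optimal up to logarithms. With more points, but without perturbations and up to the full threshold, every linearly stable fixed point near the manifold is close to the same density in Wasserstein distance.

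**Index Terms**—Data consolidation, manifold denoising, mean shift, interacting particles, global convergence.

## 1 Introduction

We prove that repulsion prevents collapse in the structure-aware filter of Wu et al. [1], and that it also undoes collapse. The filter moves output points by mean shift [2] toward the data and by a weaker, reversed mean shift away from each other. Wu et al. observed that the result is thin, spreads over the data manifold, and survives continued iteration. They proved thinning for hyperplanes and left curved manifolds open.

On a uniformly sampled hyperplane, symmetry rules out motion along the manifold. In general, this motion is the main difficulty. The data term pulls points toward density modes, coincident points never separate, and nearly coincident points can stay together for arbitrarily long. There is also no gradient structure to rely on [12].

We study Gaussian kernels on a smooth closed connected $m$-manifold, with a small bandwidth $\varepsilon$, noise of size $O(\varepsilon)$, and enough data.

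- **Theorem 1** assumes repulsion below half of the threshold of [1], small steps, and tiny independent perturbations. It gives convergence from every configuration in a tube around the manifold. Up to logarithmic factors, $\varepsilon^{-m}$ points and $\varepsilon^{-2}$ iterations suffice. All points then lie within $\varepsilon^2$ of the manifold, and every ball of radius $\varepsilon$ on it receives its correct share of them, again up to logarithms in the radii. No early stopping is needed.
- **Theorem 2** concerns the unperturbed filter, up to the full threshold. With about $\varepsilon^{-3m/2}$ points, no linearly stable fixed point in the tube is collapsed.

Both results come from one mechanism. A group of points resists splitting only if its neighbors have a large enough covariance in every tangent direction. Positive definiteness of the Gaussian bounds the average covariance from above by the same value. Stability therefore forces the covariance to be isotropic, so that repulsion acts as a scalar pressure. This pressure determines the density.

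## 2 Related Work

SAF belongs to the family of locally optimal projections [3], [4]. Faigenbaum-Golovin and Levin [5] give results on stationarity and $O(h^2)$ approximation for a manifold version. Stationarity and proximity do not by themselves imply coverage. Diffusion-based denoising [6] shrinks the manifold and must be stopped.

Manifold fitting estimates the manifold as a set. Li and Yao [7] and Qiao and Yao [8] obtain Hausdorff error $O(\sigma^2)$ at noise level $\sigma$, the latter from about $\sigma^{-m-2}$ samples. We do not improve this accuracy. Our question is how a finite system of interacting points distributes itself along the manifold.

Normalized repulsion also drives the diffusion velocity method [9] and generative drifting [10], [11]. Stéphanovitch and Aamari [12] show that Gaussian drifting is not a Wasserstein gradient flow, and they prove local convergence for a multiscale variant with infinitely many particles. Balasubramanian [13] bounds time-averaged residuals of finite systems under assumptions on the trajectory, and leaves global and terminal-time convergence open. The global results of Arbel et al. [14] for kernel discrepancy flows also assume an inequality along the trajectory. Theorem 1 needs no such assumption, and it includes a two-bandwidth form of drifting (Section 4.2). Equidistribution at small scales is known for *global minimizers* of Coulomb energies [15].

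Several of our tools have precedents. Smoothed $L^2$ energies for particle systems go back to Oelschläger [16], and second-order conditions on the support of an equilibrium are used in [17]. Our pressure estimate is modeled on Allard's constancy lemma [18]. The escape argument combines the two-trajectory comparison of Jin et al. [19] with the small metric entropy of Gaussian mixtures [20]. The induction on scales is in the spirit of Avellaneda and Lin [21]. Theorem 2 uses a matrix argument of Kahan [22] and the saddle-avoidance argument of [23].

## 3 Method

We define the filter in Section 3.1, prove global convergence in Section 3.2, and treat unperturbed fixed points in Section 3.3.

### 3.1 Structure-aware Filtering

Let $M\subset\mathbb R^n$ be a smooth compact connected submanifold without boundary, of dimension $1\le m<n$. Let $p$ be a smooth positive probability density on $M$. The data $y_1,\dots,y_J$ are independent samples from $p$ plus independent $N(0,\sigma^2I)$ noise. For output points $x_1,\dots,x_N$, put $G(x)=e^{-|x|^2/2\varepsilon^2}$ and

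$$
b=h^2\nabla\log\sum_j e^{-|\cdot-y_j|^2/2h^2},\quad u=\sum_iG(\cdot-x_i),\quad g=\varepsilon^2\nabla\log u,\quad v=b-\mu g. \tag{1}
$$

We allow $J=\infty$, meaning that the first sum is replaced by an expectation. One step is

$$
x_i'=x_i+\tau v(x_i)+\xi_i, \tag{2}
$$

where all perturbations $\xi_i$ are independent and uniform in the ball of radius $\vartheta$ about $0$. The choice $\varepsilon=h$, $\tau=1$, $\vartheta=0$ is the filter of [1] with isotropic mean repulsion. Define

$$
\alpha=\frac{h^2}{h^2+\sigma^2},\qquad q\propto p^{\,h^2/(\mu\varepsilon^2)},\qquad d\nu=q\,d\mathrm{vol},\qquad \nu(M)=1. \tag{3}
$$

The hyperplane criterion of [1] is $\mu<\alpha$.

We fix $M$, $p$, $\mu>0$, $h/\varepsilon>0$ and $\sigma/\varepsilon\ge0$. All constants depend only on these. Let $\mathcal T$ be the closed tube of radius $R$ around $M$, where $\varepsilon\le R\le\operatorname{reach}(M)/2$. We assume throughout that $\varepsilon$ is sufficiently small and that, for a sufficiently large constant $C_0$, two parameters $\Lambda,\eta$ satisfy

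$$
\Lambda\ge\log(N/\varepsilon),\qquad \sqrt\varepsilon\le\eta\le\Lambda^{-C_0},\qquad N\varepsilon^m\ge1/\eta. \tag{4}
$$

If $J$ is finite, we also assume $J\ge2$ and

$$
J\varepsilon^m\eta^2\ge\big(\varepsilon^{-2}+e^{R^2/2(h^2+\sigma^2)}\big)\log J. \tag{5}
$$

Both theorems hold on one event for the data, of probability at least $1-1/J$, which is given in Lemma 1.

### 3.2 Theoretical Analysis

**Theorem 1.** *In the setting of Section 3.1, let $\mu<\alpha/2$, $\tau=\Lambda^{-2}$ and $e^{-\Lambda}\le\vartheta\le\varepsilon^4$. Start (2) from any points in $\mathcal T$. At each step $k\ge C_0\tau^{-1}\varepsilon^{-2}\log(1/\varepsilon)$, all points lie within $C_0\Lambda\varepsilon^2$ of $M$. Moreover, with probability at least $1-\exp(-\Lambda\eta^{-1/3})$,*

$$
\left|\frac{\#\{i:x_i\in \mathbb B(o,r)\}}{N\,\nu(\mathbb B(o,r))}-1\right|\le\eta^{1/30}\qquad\text{for all }o\in M,\ \ \varepsilon/\eta\le r\le 1/C_0. \tag{6}
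$$

*In particular, the output is then within Hausdorff distance $\varepsilon/\eta$ of $M$.*

Here $\mathbb B$ denotes a Euclidean ball. For $N$ polynomial in $1/\varepsilon$, the choice $\Lambda=C\log(1/\varepsilon)$ and $\eta=\Lambda^{-C_0}$ gives the statement in the introduction. Any set that is this dense in $M$ has at least $c(\eta/\varepsilon)^m$ points, so the requirement on $N$ is optimal up to logarithms.

Some perturbation is necessary, because coincident points would otherwise stay together. It can be as small as $\exp(-\varepsilon^{-c})$, by taking $\Lambda=\varepsilon^{-c}$.

The start may depend on the data. For example, let $N=J\approx\varepsilon^{-s}$ with $s>\max(m+2,m/\alpha)$. Then (5) allows a tube that contains all the data with high probability, so the initialization $x_i=y_i$ is covered.

**Conventions.** We write $a\preceq b$ for $a\le C\Lambda^Cb$, and $O^*(b)$ for a quantity of absolute value $\preceq b$. The constants $c,C$ do not depend on $C_0$. We choose $C_0$ last, so that each of the finitely many expressions $C\Lambda^C\eta^c$ below is small. Note that $\varepsilon\le\eta^2$.

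Let $\pi$ be the nearest-point projection onto $M$, and let $P_z$ be the projector onto $T_zM$. Put

$$
z_i=\pi(x_i),\qquad w_i=x_i-z_i,\qquad d_{ij}=z_j-z_i,\qquad P_i=P_{z_i}.
$$

The map $\pi$ is smooth and 2-Lipschitz on $\mathcal T$, and $|P_z^\perp(z'-z)|\le|z'-z|^2/(2\operatorname{reach}M)$ for $z,z'\in M$ [24].

Call a pair of points *near* if their distance is at most $C\varepsilon\sqrt\Lambda$, with $C$ large. Since $N/\varepsilon\le e^\Lambda$, the other pairs contribute less than any prescribed power of $\varepsilon/N$ to our Gaussian sums. We absorb them into the error terms. In particular, wherever $u(x)\ge c$, and for $1\le s\le3$,

$$
\frac1{u(x)}\sum_j|x-x_j|^sG(x-x_j)\le C(\varepsilon^2\Lambda)^{s/2},\qquad|\nabla^s\log u(x)|\le C(\Lambda/\varepsilon^2)^{s/2}. \tag{7}
$$

Tile $\mathbb R^n$ by cubes $Q$ of side $\varepsilon$, and let $n_Q$ count the points in $Q$. Then

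$$
u\ge cn_Q\text{ on }Q,\qquad\sum_{x_i\in Q}\frac1{u(x_i)}\le C,\qquad\sum_iu(x_i)\asymp\sum_Qn_Q^2. \tag{8}
$$

#### 3.2.1 Attraction to the Manifold

**Lemma 1.** *With probability at least $1-1/J$, every $x=z+w\in\mathcal T$ with $z=\pi(x)$ satisfies*

$$
|b(x)+\alpha w|\le C(\eta|w|+\varepsilon^2). \tag{9}
$$

*If $|w|\le\varepsilon$, then also*

$$
|P_zb-\mu\varepsilon^2\nabla\log q(z)|\le C\eta\varepsilon^2,\qquad\|\nabla b+\alpha P_z^\perp\|\le C\eta,\qquad\|\nabla^2b\|\le C/\varepsilon. \tag{10}
$$

*Proof.* Put $s^2=h^2+\sigma^2$. For $J=\infty$ we have $b(x)=\alpha(\mathbb EY-x)$, where $Y$ has density proportional to $p(y)e^{-|x-y|^2/2s^2}$ on $M$. Also $\nabla b=\alpha(\operatorname{Cov}Y/s^2-I)$, and $\nabla^2b$ is $\alpha s^{-4}$ times the third central moment.

The reach bound gives $|x-y|^2-|w|^2\asymp|y-z|^2$, so we may restrict to $|y-z|\le\varepsilon^{3/4}$. In the coordinate $t=P_z(y-z)$, the density is proportional to

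$$
e^{-(|t|^2-w\cdot\mathrm{II}(t,t))/2s^2}\Big(1+t\cdot\nabla\log p(z)+O\big(|t|^2+(|w||t|^3+|t|^4)/\varepsilon^2\big)\Big),
$$

where $\mathrm{II}$ is the second fundamental form. Hence $\mathbb Et=s^2\nabla\log p$ and $\operatorname{Cov}Y=s^2P_z$, both up to $O(\varepsilon^2|w|+\varepsilon^3)$. The normal part of $\mathbb EY-z$ is $O(\varepsilon^2)$, and the third moment is $O(\varepsilon^3)$. This settles the case $J=\infty$.

For finite $J$, a summand in the definition of $b$ has mean $k(x)\ge c\varepsilon^me^{-|w|^2/2s^2}$. Its scaled derivatives $\varepsilon^a\nabla^a$, $a\le3$, are bounded and have second moments at most $Ck(x)$. Apply Bernstein's inequality on a grid of mesh $J^{-C}$. With probability $1-1/J$, their empirical means have errors at most $Ck\sqrt{\log J/(Jk)}$ throughout $\mathcal T$. By (5), this is at most $C\eta k$, and at most $C\eta\varepsilon k$ where $|w|\le\varepsilon$. The quotient rule now gives (9) and (10). □

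**Lemma 2.** *Under the assumptions of Theorem 1, the points stay in $\mathcal T$. After $C\tau^{-1}\log(1/\varepsilon)$ steps the configuration is always* thin*, meaning that $\max_i|w_i|\le C\Lambda\varepsilon^2$.*

*Proof.* Let $\bar w=\max_i|w_i|$. The vector $g(x_i)$ is a weighted mean of the vectors $d_{ij}+w_j-w_i$. So (7) gives $|P_i^\perp g(x_i)|\le2\bar w+C\Lambda\varepsilon^2$. By (9), the normal part of $x_i'-z_i$ has length at most

$$
\big(1-\tau(\alpha-2\mu-C\eta)\big)\bar w+C\tau\Lambda\varepsilon^2.
$$

The tangential part has length at most $C\tau(\eta\bar w+\varepsilon\sqrt\Lambda)$, and it adds at most $C$ times its square to the distance from $M$. Thus $\bar w'\le(1-c\tau)\bar w+C\tau\Lambda\varepsilon^2$. □

#### 3.2.2 Repulsion as a Pressure

This subsection applies to arbitrary points $z_i\in M$. Put

$$
K_{ij}=G(d_{ij}),\qquad\bar u_i=\sum_jK_{ij},\qquad\omega=N^{-2}(2\pi\varepsilon^2)^{-m/2},\qquad a_i=\frac{\omega\bar u_i}{q(z_i)}.
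$$

The rescaled tangential velocity and the local second moment are

$$
V_i=\nabla\log q(z_i)-\frac1{\varepsilon^2\bar u_i}\sum_jK_{ij}P_id_{ij},\qquad S_i=\frac1{\varepsilon^2\bar u_i}\sum_jK_{ij}d_{ij}d_{ij}^T.
$$

Let $\gamma=\eta^{1/3}$. Call $i$ *unstable* if $e^TS_ie<1-\gamma$ for some unit $e\in T_{z_i}M$. Writing $\psi_i=\psi(z_i)$, define

$$
\rho[\psi]=\frac1N\sum\psi_i,\qquad U[\psi]=\sum a_i\psi_i,\qquad D[\psi]=\sum a_i|V_i|^2\psi_i,
$$

$$
B[\psi]=\sum a_i\nabla\psi(z_i)\cdot V_i,\qquad A[\psi]=\sum a_i\|S_i-P_i\|\psi_i,\qquad W[\psi]=\sum_{i\text{ unstable}}a_i\psi_i.
$$

We use $U$ as an energy and $D$ as its dissipation. The smoothed output density $f$ and its error are given by

$$
\kappa(y)=(\pi\varepsilon^2)^{-m/2}e^{-|y|^2/\varepsilon^2},\quad f=\frac1N\sum_j\kappa(\cdot-z_j),\quad F=\frac fq,\quad X[\psi]=\int\psi(F-1)^2d\nu.
$$

A *weight of scale $r$* is a function

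$$
\varphi=\varphi_{o,r}=(1+|\cdot-o|^2/r^2)^{-m},\qquad o\in M,\quad\varepsilon/(\Lambda^2\eta)\le r\le1.
$$

We also count $\varphi=1$ as a weight of scale $1$. Weights satisfy $\int\varphi\,d\nu\asymp r^m$ and $|\nabla^s\varphi|\le Cr^{-s}\varphi$, and they take comparable values on near pairs. Note that $\varepsilon/r\preceq\eta$. All errors will be measured by

$$
\mathcal R[\varphi]=\eta^{1/12}\big(U[\varphi]+r^m\big)+\eta^{-1/4}W[\varphi].
$$

With $c_{ij}=(z_i+z_j)/2$ we have

$$
N^{-2}\kappa(z-z_i)\kappa(z-z_j)=\omega K_{ij}\cdot(\pi\varepsilon^2/2)^{-m/2}e^{-2|z-c_{ij}|^2/\varepsilon^2}. \tag{11}
$$

For a near pair, $c_{ij}$ lies within $O^*(\varepsilon^2)$ of $M$. The last factor, restricted to $M$, then has the mass and scaled moments of a tangential Gaussian of variance $\varepsilon^2/4$, up to $O^*(\varepsilon)$. Consequently, if $|\psi|+\ell|\nabla\psi|\le\varphi$ and $\varepsilon\le\ell\le1$,

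$$
\Big|U[\psi]-\int\psi F^2d\nu\Big|\preceq\frac\varepsilon\ell U[\varphi],\qquad\Big|\rho[\psi]-\int\psi F\,d\nu\Big|\preceq\frac\varepsilon\ell\rho[\varphi]. \tag{12}
$$

By (8), the sum of $1/(N^2a_i)$ over a cube is at most $C\varepsilon^m$. With Cauchy–Schwarz and $\bar u_i\le N$, this gives

$$
\sum_i\frac{\varphi_i}{N^2a_i}\le Cr^m,\qquad\rho[\varphi]\le C(U[\varphi]+r^m),\qquad c\le U[1]\le C\varepsilon^{-m}. \tag{13}
$$

Formula (11) also gives $\int_M\kappa(\cdot-z_i)F\,d\mathrm{vol}=Na_i(1+O^*(\varepsilon))$. Hence

$$
(Na_i-1)^2\le C\int\kappa(\cdot-z_i)(F-1)^2d\nu+O^*(\varepsilon^2)(1+N^2a_i^2).
$$

Multiplying by $\varphi_i/(N^2a_i)$ and summing cube by cube, we get

$$
\sum_i\varphi_i\frac{(a_i-1/N)^2}{a_i}\le CX[\varphi]+O^*(\mathcal R[\varphi]). \tag{14}
$$

Let $\mathcal L=\Delta+\nabla\log q\cdot\nabla$ on $M$. This operator is self-adjoint in $L^2(\nu)$.

**Lemma 3.** *For every weight,*

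$$
A[\varphi]+\varepsilon^2\int\varphi|\nabla F|^2d\nu\preceq\eta^{1/4}\mathcal R[\varphi]. \tag{15}
$$

*If $|\nabla\psi|+|\nabla^2\psi|+\ell|\nabla^3\psi|\le\varphi$ and $\varepsilon\le\ell\le1$, then*

$$
\big|2B[\psi]-U[\mathcal L\psi]\big|\preceq A[\varphi]+(\varepsilon/\ell)U[\varphi]. \tag{16}
$$

*Proof.* Combine (11) with the identity $P_z(z-z_i)\cdot P_z(z-z_j)=|P_z(z-c_{ij})|^2-|P_zd_{ij}|^2/4$. This yields

$$
\varepsilon^2\int\frac\varphi q|\nabla f|^2d\mathrm{vol}=\sum_ia_i\varphi_i(m-\operatorname{tr}S_i)+O^*(\eta)U[\varphi].
$$

We have $S_i=P_iS_iP_i+O^*(\varepsilon)$. The eigenvalues of the tangential block are nonnegative, and they are at least $1-\gamma$ unless $i$ is unstable. Therefore

$$
\|S_i-P_i\|\le\operatorname{tr}S_i-m+2m(\gamma+\mathbf 1_{i\text{ unstable}})+O^*(\varepsilon).
$$

Multiply by $a_i\varphi_i$, sum over $i$, and add the preceding identity. The traces cancel. Since $\gamma U+W\le\eta^{1/4}\mathcal R$ and $|\nabla F|^2\le C(|\nabla f|^2+f^2)$, we obtain (15).

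For (16), put $Y=\nabla\psi/q$. Symmetrization and Taylor's formula give

$$
-\frac\omega{\varepsilon^2}\sum_{i,j}K_{ij}Y_i\cdot d_{ij}=\frac\omega{2\varepsilon^2}\sum_{i,j}K_{ij}(Y_j-Y_i)\cdot d_{ij}=\frac\omega2\sum_i\bar u_i\operatorname{tr}(\nabla Y(z_i)S_i)+O^*(\varepsilon/\ell)U[\varphi].
$$

Replacing $S_i$ by $P_i$ costs $CA[\varphi]$ and turns the trace into $\operatorname{div}Y$. Finally, $2Y\cdot\nabla\log q+\operatorname{div}Y=\mathcal L\psi/q$. □

We use the standard heat kernel bounds on a compact manifold, which follow from the parametrix construction [25, Ch. 9] and the spectral gap. The kernel $\Gamma_t$ of $e^{t\mathcal L}$ satisfies $|\nabla_z^s\Gamma_t(z,z')|\le C_st^{-(m+s)/2}e^{-c|z-z'|^2/t}$ for $t\le1$. For $t\ge1$, the function $\Gamma_t-1$ and its derivatives are $O(e^{-ct})$. For $|\chi|\le\varphi$ and $t\le r^2$, integration and the Schur test give

$$
|\nabla^se^{t\mathcal L}\chi|\le Ct^{-s/2}\varphi,\qquad\int\frac{|\nabla e^{t\mathcal L}\chi|^2}\varphi d\nu\le\frac Ct\int\frac{\chi^2}\varphi d\nu. \tag{17}
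$$

**Lemma 4.** *(i) $U[1]-1\le CD[1]+O^*(\mathcal R[1])$.*

*(ii) If $\varphi$ has scale $r$ and $\varepsilon/(\Lambda^2\eta)\le\ell\le r$, then*

$$
X[\varphi]\le Cr^m\|e^{\ell^2\mathcal L}F^2-1\|_\infty^2+C\ell^2D[\varphi]+O^*(\mathcal R[\varphi]).
$$

*Proof.* For (i), take $\varphi=1$, $\ell=\infty$ and $\bar F=(\int F^2d\nu)^{1/2}$. For (ii), take $\bar F=1$. Put $\ell_0=\varepsilon\eta^{-1/12}$, $\ell_1=\min(\ell,1)$, and

$$
Z=\int\varphi(F-\bar F)^2d\nu,\qquad\chi=\varphi\frac{F-\bar F}{F+\bar F},\qquad\psi=-\int_{\ell_0^2}^{\ell^2}\Big(e^{t\mathcal L}\chi-\int\chi\,d\nu\Big)dt.
$$

Then $|\chi|\le\varphi$ and $\bar F^2\int\chi^2/\varphi\,d\nu\le Z$. By (17) and the large-time bound,

$$
|\nabla\psi|\le C\ell_1\varphi,\quad|\nabla^2\psi|\le C\Lambda\varphi,\quad|\nabla^3\psi|\le\frac{C\varphi}{\ell_0},\quad\bar F^2\int\frac{|\nabla\psi|^2}\varphi d\nu\le C\ell_1^2Z.
$$

Self-adjointness gives

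$$
Z=\int\chi(F^2-e^{\ell_0^2\mathcal L}F^2)\,d\nu+\int F^2\mathcal L\psi\,d\nu+\int\chi(e^{\ell^2\mathcal L}F^2-\bar F^2)\,d\nu.
$$

The first term equals $\int_0^{\ell_0^2}\int\nabla e^{t\mathcal L}\chi\cdot\nabla F^2\,d\nu\,dt$. It is at most $C\ell_0\int\varphi F|\nabla F|\,d\nu$, which is $\preceq\mathcal R[\varphi]$ by (15) and $U\le\eta^{-1/12}\mathcal R$. Applying (12) and (16) to the second term, we find

$$
Z\le2B[\psi]+O^*(\mathcal R[\varphi])+\int\chi(e^{\ell^2\mathcal L}F^2-\bar F^2)\,d\nu. \tag{18}
$$

The last integral vanishes in case (i). In case (ii) it is at most $C\sqrt{Zr^m}\,\|e^{\ell^2\mathcal L}F^2-1\|_\infty$.

Next, $B[\psi]^2\le D[\varphi]\,U[|\nabla\psi|^2/\varphi]$. By (12) and $F^2\le2\bar F^2+2(F-\bar F)^2$,

$$
U[|\nabla\psi|^2/\varphi]\le\ell_1^2\big(CZ+O^*(\eta)U[\varphi]\big).
$$

Young's inequality absorbs $Z$ into the left side of (18). This proves (ii). It also proves (i), because $U[1]-1=\operatorname{Var}_\nu F+O^*(\varepsilon)U[1]$ and $\operatorname{Var}_\nu F\le Z$. □

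#### 3.2.3 One Step of the Filter

From here to the end of Section 3.2, we work under the assumptions of Theorem 1, with thin configurations. Put $\beta=\tau\mu\varepsilon^2$.

**Lemma 5.** *If $|\nabla^s\psi|\le Cr^{-s}\varphi$ for $s\le2$, then*

$$
U'[\psi]-U[\psi]=2\beta(B[\psi]-D[\psi])+\beta e_1,\qquad\rho'[\psi]-\rho[\psi]=\frac\beta N\sum_i\nabla\psi(z_i)\cdot V_i+\beta e_2,
$$

*where $|e_1|+|e_2|\le C\Lambda^{-1}D[\varphi]+r^{-2}O^*(\mathcal R[\varphi])$.*

*Proof.* For near pairs, thinness gives $|x_j-x_i|^2=|d_{ij}|^2+O^*(\varepsilon^4)$ and $P_i(x_j-x_i)=P_id_{ij}+O^*(\varepsilon^3)$. In particular $G(x_j-x_i)=K_{ij}(1+O^*(\varepsilon^2))$. Lemma 1 then gives

$$
P_iv(x_i)=\mu\varepsilon^2(V_i+O^*(\eta)),\qquad P_i^\perp v(x_i)=O^*(\varepsilon^2).
$$

Since $|V_i|\le C\sqrt\Lambda/\varepsilon$, Taylor's formula for $\pi$ yields

$$
|x_i'-x_i|\preceq\varepsilon^2(1+|V_i|),\qquad z_i'-z_i=\beta\big(V_i+O^*(\eta+\varepsilon|V_i|)\big). \tag{19}
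$$

Write $U[\psi]=\omega\sum_{i,j}\chi(z_i)G(z_j-z_i)$ with $\chi=(\psi/q)\circ\pi$. Its ambient gradient in $z_i$ is

$$
\omega\bar u_i\nabla\chi(z_i)+\frac\omega{\varepsilon^2}\sum_j(\chi_i+\chi_j)K_{ij}d_{ij}.
$$

Expand $\chi_j$ to first order about $z_i$. The normal part of the gradient is $O^*(a_i\varphi_i/r)$, and its tangential part is

$$
2a_i\big(\nabla\psi(z_i)-\psi_iV_i\big)+\frac{a_i\varphi_i}r\,O^*(\|S_i-P_i\|+\eta).
$$

Pairing with (19) gives the stated main term. Young's inequality, $\|S_i\|\le C\Lambda$ and (15) bound the first-order error.

Each point moves by at most $C\varepsilon\Lambda^{-3/2}$. So for near pairs, $K_{ij}$ changes by a bounded factor along the step. The second-order remainder is therefore at most

$$
C\Lambda\varepsilon^{-2}\sum_ia_i\varphi_i|z_i'-z_i|^2\le C\beta\tau\Lambda\big(D[\varphi]+O^*(\eta)U[\varphi]\big).
$$

As $\tau\Lambda=\Lambda^{-1}$, this bounds $e_1$.

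Taylor's formula also gives $|e_2|\preceq r^{-2}N^{-1}\sum_i\varphi_i(\eta+\varepsilon|V_i|)$. By (13), $N^{-1}\sum_i\varphi_i|V_i|\le C\sqrt{r^mD[\varphi]}$. The bound on $e_2$ follows from $\varepsilon/r\preceq\eta$. □

#### 3.2.4 Escape from Unstable Configurations

It remains to control $W$. We show that unstable points soon cause dissipation. The field acting on a point depends on that point's own perturbations through all the other points, so it could conceivably hold the point in place. A union bound over all histories of the field shows that it can hold only a few.

Put $T=\lceil40\Lambda/(\tau\mu\gamma)\rceil+1$, so that $T\preceq\eta^{-1/3}$. Subscripts on $U,D,\mathcal R$ now denote steps.

**Lemma 6.** *Condition on a thin configuration at step $k$. With probability at least $1-e^{-(T-1)\Lambda}$, all weights satisfy*

$$
\mathcal R_k[\varphi]\preceq\eta^{1/12}\Big(r^m+U_k[\varphi]+\frac1T\sum_{l=k}^{k+T-1}\big(U_l[\varphi]+r^2D_l[\varphi]\big)\Big). \tag{20}
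$$

*Proof.* Take $k=0$. Let $u^l,v^l$ be the functions (1) at step $l$, and let $\Phi_l=\mathrm{id}+\tau v^l$. Let $\|\cdot\|_Q$ be the supremum of $\max_{s\le2}\varepsilon^s|\nabla^s\cdot|$ over the $\varepsilon$-neighborhood of $Q$. Put

$$
\delta_Q=\sum_{l<T}\|u^{l+1}-u^l\|_Q,\qquad u_i=u^0(x_i^0).
$$

Thinness gives $a_i\asymp\omega u_i$. Let $\mathbb B_i$ be the closed ball of radius $\varepsilon/T$ about $x_i^0$. We sort the unstable points $x_i^0\in Q$ into three types:

- $i$ is *disturbed* if $\delta_Q>u_i/T$;
- $i$ is *escaping* if it is not disturbed and leaves $\mathbb B_i$ by step $T$;
- $i$ is *stuck* otherwise.

If $i$ is not disturbed, then (7) and (10) give, on $\mathbb B_i$ and for $l\le T$,

$$
u^l\asymp u_i,\qquad\|\nabla\Phi_l-\nabla\Phi_0(x_i^0)\|\le\frac{C\tau\Lambda^{3/2}}T\le\frac1{4T}. \tag{21}
$$

*Disturbed and escaping points.* By (19),

$$
Y_l:=\frac\omega{\varepsilon^2}\sum_j\varphi(z_j^l)\,u^l(x_j^l)\,|x_j^{l+1}-x_j^l|^2\preceq\varepsilon^2(U_l[\varphi]+D_l[\varphi]).
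$$

The mean value theorem gives

$$
\|u^{l+1}-u^l\|_Q\le\frac C\varepsilon\sum_{Q'}e^{-c\operatorname{dist}(Q,Q')^2/\varepsilon^2}\sum_{x_j^l\in Q'}|x_j^{l+1}-x_j^l|.
$$

Let $\varphi_Q=\sup_Q\varphi$. Cauchy–Schwarz and (8) imply $\omega\sum_Q\varphi_Q\|u^{l+1}-u^l\|_Q^2\le CY_l$.

If $Q$ contains a disturbed point, then $n_Q\le CT\delta_Q$. So its disturbed points satisfy $\sum u_i\le CT^2\delta_Q^2$. An escaping point satisfies $\sum_l|x_i^{l+1}-x_i^l|^2\ge\varepsilon^2/T^3$, where the sum runs up to its exit, and $u^l(x_i^l)\asymp u_i$ during that period. Hence these two types contribute at most $CT^3\sum_{l<T}Y_l$ to $W_0[\varphi]$.

*Stuck points.* The symmetric matrix $\nabla\Phi_0(x_i^0)$ equals $I+\tau H_i$, where

$$
H_i=\nabla b(x_i)+\mu I-\mu\varepsilon^{-2}\operatorname{Cov}_i \tag{22}
$$

and $\operatorname{Cov}_i$ is the covariance of the $x_j$ under the weights $G(x_i-x_j)/u_i$. By (7), $I+\tau H_i$ is positive definite. If $i$ is unstable, then (10) and thinness show that its top eigenvalue is $\lambda\ge1+\tau\mu\gamma/2$. Thus $\lambda^{T-1}\ge e^{9\Lambda}$. Let $e$ be a corresponding unit eigenvector.

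Every possible $u$ is an entire function bounded by $Ne^{|\operatorname{Im}x|^2/2\varepsilon^2}$. Truncate its Taylor series about the center of $Q$, in the variable $x/\varepsilon$, at degree $C\Lambda$. Round the coefficients to precision $e^{-C\Lambda}$. This covers all possible $u$ by $\exp(C\Lambda^{n+1})$ closed sets of $\|\cdot\|_Q$-diameter $e^{-10\Lambda}$. The histories $(u^l)_{l<T}$ are therefore covered by $\exp(CT\Lambda^{n+1})$ classes.

Fix a class. Let $\Xi_i$ be the set of sequences $(\xi_i^l)_{l<T}$ that occur in some outcome whose history lies in this class and in which $i$ is stuck. This is a deterministic compact set.

Consider two sequences in $\Xi_i$ that differ only in $\xi_i^0$, by $se$, and choose an outcome for each. By (21) and (7), the difference $\zeta_l$ between the two trajectories of $i$ satisfies

$$
\zeta_1=se,\qquad\zeta_{l+1}=(I+\tau H_i+E_l)\zeta_l+r_l,\qquad\|E_l\|\le\frac1{4T},\qquad|r_l|\le e^{-9\Lambda}.
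$$

The product of these $T-1$ matrices differs from $(I+\tau H_i)^{T-1}$ by at most $(e^{1/4}-1)\lambda^{T-1}$. Hence

$$
1\ge|\zeta_T|\ge\lambda^{T-1}\big(|s|/2-2Te^{-9\Lambda}\big),
$$

and so $|s|\le6Te^{-9\Lambda}$. By Fubini's theorem, $\Xi_i$ has probability at most $CTe^{-9\Lambda}/\vartheta\le e^{-2\Lambda}$.

The events $\{(\xi_i^l)_l\in\Xi_i\}$ are independent over $i$. Therefore the probability that $Q$ has at least $j$ stuck points is at most $\exp(CT\Lambda^{n+1})N^je^{-2\Lambda j}$. At most $N\le e^\Lambda$ cubes are occupied. So, with the stated probability, each has at most $CT\Lambda^n$ stuck points. These contribute to $W_0[\varphi]$ at most

$$
CT\Lambda^n\omega\sum_Q\varphi_Q\sup_Qu^0\preceq T\omega N\rho[\varphi]\preceq T\eta\,(U_0[\varphi]+r^m).
$$

Finally, $\eta^{-1/4}T^4\varepsilon^2\preceq\eta^{5/12}r^2$ and $\eta^{-1/4}T\eta\preceq\eta^{5/12}$. This gives (20). □

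#### 3.2.5 Proof of Theorem 1

Assign the time $\beta l$ to step $l$, and write $\int_s^t$ for $\beta$ times the sum over the steps in $[s,t)$. Let $t_*=\beta k$. Consider the steps within time $C_1\log(1/\varepsilon)$ of $t_*$, for a large constant $C_1$. For large $C_0$, Lemma 2 shows that they are all thin. There are at most $e^{C\Lambda}$ of them, so (20) holds at all of them with probability at least $1-e^{-T}\ge1-\exp(-\Lambda\eta^{-1/3})$. The rest of the proof is deterministic.

*The global scale.* We use the weight $1$ and omit it from the notation. Lemma 5 gives

$$
U_{l+1}\le U_l-\beta D_l+\beta O^*(\mathcal R_l).
$$

Since $\mathcal R_l\le C\eta^{-1/4}U_l$ and $O^*(T\beta\eta^{-1/4})$ is small, we first obtain

$$
U_{l+j}+\beta\sum_{i=l}^{l+j-1}D_i\le2U_l\qquad(j\le T). \tag{23}
$$

Now use Lemma 4(i) on half of the dissipation, together with (20) and (23). For some $\delta_0\preceq\eta^{1/12}$ and some $\theta$ with $1-\theta\asymp\beta$,

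$$
U_{l+1}-1\le\theta(U_l-1)-\frac\beta2D_l+\beta\delta_0\Big(1+\frac1T\sum_{j=l}^{l+T-1}D_j\Big).
$$

Iterate from a step $l_0$ to a step $l$. For $j<l$, the total coefficient of $D_j$ is at most $\beta(\delta_0-\frac12)\theta^{l-1-j}$. By (23), the terms with $j\ge l$ total at most $2\delta_0U_l$. Hence

$$
U_l-1+\frac\beta4\sum_{j=l_0}^{l-1}\theta^{l-1-j}D_j\le C\varepsilon^{-m}\theta^{l-l_0}+C\delta_0+2\delta_0U_l.
$$

By (12), $U-1=X+O^*(\varepsilon)U$. So after a time $C\log(1/\varepsilon)$,

$$
X_t[1]+\int_{t-1}^tD[1]\preceq\eta^{1/12}. \tag{24}
$$

*Smaller scales.* Let $j_*$ be the least integer with $2^{-j_*}\le\varepsilon/\eta$. Put $I_j=\{t:|t-t_*|\le5(j_*-j)\}$ and $\delta=\eta^{1/13}$. For large $C_1$, (24) holds on $I_0$. We prove by induction on $j\le j_*$ that

$$
X_t[\varphi_{o,r}]+\int_{t-r^2}^tD[\varphi_{o,r}]\le\delta r^m\qquad(r=2^{-j},\ o\in M,\ t\in I_j). \tag{25}
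$$

The case $j=0$ follows from (24). Assume (25) for all indices below $j$, and put $r=2^{-j}$ and $\ell=r/\Lambda$. Every weight of scale $r'\in[\ell,1]$ is bounded by a weight of an earlier dyadic scale that is at most $2\Lambda r'$. Thus, at all times within $3$ of $I_j$,

$$
U[\varphi_{o,r'}]\preceq r'^m,\qquad\int_{t-r'^2}^tD[\varphi_{o,r'}]\preceq\delta r'^m,\qquad\int_{t-r'^2}^t\mathcal R[\varphi_{o,r'}]\preceq\eta^{1/12}r'^{m+2}. \tag{26}
$$

The third bound follows from the first two, (20), and $\beta T\le r'^2$. For $r'=r$, the second bound holds with a constant in place of the power of $\Lambda$.

We first estimate $e^{\ell^2\mathcal L}F_t^2(o)$ for $t$ within $1$ of $I_j$. For $s\in[t-\frac12,t]$, put

$$
r_s^2=t-s+\ell^2,\qquad\psi_s=\Gamma_{r_s^2}(o,\cdot).
$$

Then $\partial_s\psi_s=-\mathcal L\psi_s$ and $|\nabla^a\psi_s|\le Cr_s^{-m-a}\varphi_{o,r_s}$ for $a\le4$. By Lemma 5 and (16), the motion of the points changes $U[\psi]$ by $\beta U[\mathcal L\psi]$, up to dissipation and errors. The change of $\psi_s$ cancels this term, leaving

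$$
\big|U_{s+\beta}[\psi_{s+\beta}]-U_s[\psi_s]\big|\preceq\beta r_s^{-m}\big(D_s[\varphi_{o,r_s}]+r_s^{-2}\mathcal R_s[\varphi_{o,r_s}]\big).
$$

Split the steps into $O(\Lambda)$ blocks on which $r_s$ varies by at most a factor of $2$. By (26), the total change is $O^*(\delta)$. At the initial time, $\psi_s$ is bounded in $C^1$ and has integral $1$, so (12) and (24) give $U_s[\psi_s]=1+O^*(\eta^{1/24})$. Using (12) again at the final time,

$$
\|e^{\ell^2\mathcal L}F_t^2-1\|_\infty\preceq\eta^{1/24}.
$$

Now let $t\in I_j$ and $\varphi=\varphi_{o,r}$. Lemma 4(ii) and (26) imply

$$
r^{-2}\int_{t-2r^2}^tX[\varphi]\le\big(C\Lambda^{-2}\delta+O^*(\eta^{1/12})\big)r^m. \tag{27}
$$

To pass from this time average to (25), put $\mathcal E=U[\varphi]-2\rho[\varphi]+\int\varphi\,d\nu$. By (12), $\mathcal E=X[\varphi]+O^*(\eta)r^m$. Lemma 5, Cauchy–Schwarz and (14) give

$$
\frac{\mathcal E'-\mathcal E}\beta=2\sum_i\Big(a_i-\frac1N\Big)\nabla\varphi(z_i)\cdot V_i-2D[\varphi]+e_1-2e_2\le-D[\varphi]+\frac{CX[\varphi]+O^*(\mathcal R[\varphi])}{r^2}.
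$$

Sum this from $s$ to $t$, and average over $s\in[t-2r^2,t-r^2]$. By (26) and (27), the left side of (25) is at most

$$
\big(C\Lambda^{-2}\delta+O^*(\eta^{1/12})\big)r^m\le\delta r^m.
$$

The constants do not depend on $j$, so the induction is complete.

*Counting points.* At time $t_*$, (25) and Cauchy–Schwarz give $\int_{\mathbb B(o,2r)}|F-1|\,d\nu\le C\sqrt\delta\,r^m$ for every $r$ in (6). Up to a factor $1+O(\varepsilon)$ and negligible Gaussian tails, the fraction of points in $\mathbb B(o,r)$ lies between the integrals of $F\,d\nu$ over $\mathbb B(o,r\pm C\varepsilon\sqrt\Lambda)$. These two balls have measure $(1+O^*(\eta))\nu(\mathbb B(o,r))$. The relative error is thus at most $C\eta^{1/26}\le\eta^{1/30}$. □

### 3.3 Fixed Points without Perturbations

A fixed point is a configuration with $v(x_i)=0$ for all $i$. This notion does not depend on $\tau$. Call a fixed point *linearly stable* if the Jacobian of $(x_i)_i\mapsto(v(x_i))_i$, including the dependence of $v$ on the configuration, has no eigenvalue with positive real part.

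**Theorem 2.** *In the setting of Section 3.1, assume also $N\varepsilon^{3m/2}\ge\eta^{-2}$.*

*(a) If $\mu<\alpha$, then for every linearly stable fixed point in $\mathcal T$, the mean distance to $M$ is at most $\Lambda^{C_0}\varepsilon^2$, and the empirical measure is within 1-Wasserstein distance $\eta^{1/30}$ of $\nu$.*

*(b) If $\mu>\alpha$, no linearly stable fixed point lies entirely within $c\varepsilon$ of $M$.*

*(c) Let $\sigma>0$, $0<\tau\le1$ and $\vartheta=0$. For Lebesgue almost every start, if (2) converges, then its limit is linearly stable.*

*Proof.* Consider a linearly stable fixed point in $\mathcal T$. Write $G_{ij}=G(x_j-x_i)$, $u_i=u(x_i)$ and $\Sigma=\sum_iu_i$. Since $b(x_i)=\mu g(x_i)$, (7) and (9) give $|w_i|\le C\varepsilon\sqrt\Lambda$. So only $O^*(\varepsilon^{-m})$ cubes are occupied. By (8),

$$
\sum_i1/u_i\preceq\varepsilon^{-m},\qquad N^2\varepsilon^m\preceq\Sigma,\qquad\max_iu_i\le C\sqrt\Sigma.
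$$

The Jacobian is $\mathcal H+\mathcal K$. Here $\mathcal H$ is block diagonal with the symmetric blocks (22), and

$$
\mathcal K_{ij}=-\frac{\mu G_{ij}}{u_i}\Big(I-\varepsilon^{-2}(x_j-x_i-g(x_i))(x_j-x_i)^T\Big).
$$

Hence $\|\mathcal K\|_F^2\preceq\sum_i1/u_i\preceq\varepsilon^{-m}$.

Choose a unitary basis in which the Jacobian is upper triangular. Below the diagonal, $\mathcal H=-\mathcal K$. On the diagonal, $\mathcal H+\operatorname{Re}\mathcal K\le0$. As $\mathcal H$ is Hermitian, it lies within Frobenius distance $\sqrt2\|\mathcal K\|_F$ of a negative semidefinite matrix. If $\lambda_i$ is the positive part of the top eigenvalue of $H_i$, it follows that

$$
\sum_i\lambda_i^2\preceq\varepsilon^{-m},\qquad\sum_iu_i\lambda_i\preceq\Sigma^{3/4}\varepsilon^{-m/2}\preceq\eta\Sigma. \tag{28}
$$

*(b)* Suppose that all $|w_i|\le c\varepsilon$, with $c$ small. Testing (22) on a unit normal vector gives $\lambda_i\ge(\mu-\alpha)/2$ for every $i$. Then (28) gives $N\preceq\varepsilon^{-m}$, which contradicts (4).

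*(a)* Multiply $b(x_i)=\mu g(x_i)$ by $u_iw_i$ and sum over $i$. Positive definiteness gives $\sum_{i,j}G_{ij}w_i\cdot w_j\ge0$, and we have $|w_i\cdot d_{ij}|\le C|w_i||d_{ij}|^2$. Therefore

$$
(\alpha-\mu-C\eta)\sum_iu_i|w_i|^2\le C\Lambda\varepsilon^2\sum_iu_i|w_i|,\qquad\text{so}\qquad\sum_iu_i|w_i|^2\preceq\varepsilon^4\Sigma. \tag{29}
$$

In particular, the points with $|w_i|>\varepsilon$ have total weight $\sum u_i\preceq\varepsilon^2\Sigma$. Cauchy–Schwarz over cubes, with (8) and (29), also gives

$$
\sum_{\text{near }(i,j)}\frac{|w_i|+|w_j|}\varepsilon\preceq\varepsilon\Sigma.
$$

Thus, if $\Psi(y)$ is a fixed polynomial times $e^{-|y|^2/2}$,

$$
\sum_{i,j}\big|\Psi(d_{ij}/\varepsilon)-\Psi((x_j-x_i)/\varepsilon)\big|\preceq\varepsilon\Sigma. \tag{30}
$$

In particular $U[1]\asymp\omega\Sigma$.

For $|w_i|\le\varepsilon$ and a unit tangent vector $e$, (10) and (22) give

$$
\mu\sum_jG_{ij}\big(1-(e\cdot(x_j-x_i))^2/\varepsilon^2\big)\le u_i(\lambda_i+C\eta).
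$$

Sum over the unstable points, using their unstable directions. By (28) and (30), $\gamma W[1]\preceq\eta U[1]$. Hence $\mathcal R[1]\preceq\eta^{1/12}U[1]$.

Let $\psi$ be the function in the proof of Lemma 4(i), and put $Y=\nabla\psi/q$, so that $\|Y\|_{C^1}\preceq1$. The fixed point equation gives

$$
0=\frac\omega{\mu\varepsilon^2}\sum_iu_iY_i\cdot b(x_i)+\frac\omega{2\varepsilon^2}\sum_{i,j}G_{ij}(Y_j-Y_i)\cdot(x_j-x_i).
$$

In the first sum, use (10) where $|w_i|\le\varepsilon$. The remaining points have $|b(x_i)|\preceq\varepsilon$ and total weight $O^*(\varepsilon^2\Sigma)$. Then apply (30) to both sums, noting that $|Y_j-Y_i|\preceq\varepsilon$ on near pairs. The right side becomes $B[\psi]+O^*(\eta)U[1]$.

So $|B[\psi]|\preceq\eta U[1]$, and (18) gives $U[1]-1\preceq\eta^{1/12}U[1]$. Hence $U[1]\le2$ and $X[1]\preceq\eta^{1/12}$. Projecting and smoothing move mass by $O^*(\varepsilon)$, so the Wasserstein distance is $O^*(\eta^{1/24})\le\eta^{1/30}$. Finally, $\Sigma\le CN^2\varepsilon^m$, and therefore

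$$
\frac1N\sum_i|w_i|\le\frac1N\Big(\sum_iu_i|w_i|^2\Big)^{1/2}\Big(\sum_i\frac1{u_i}\Big)^{1/2}\preceq\varepsilon^2.
$$

*(c)* The update is real analytic. When all points coincide, its Jacobian acts as $I+\tau\nabla b$ on common displacements and as $I+\tau(\nabla b+\mu I)$ on displacements that sum to zero. The matrix $I+\nabla b$ is a weighted data covariance divided by $h^2$, which is almost surely positive definite. So the Jacobian determinant is not identically zero, and preimages of null sets are null.

At a fixed point that is not linearly stable, the update has an eigenvalue of modulus greater than $1$. Split the space into the expanding and non-expanding subspaces, with adapted norms. In a small closed neighborhood, the difference of two orbits grows geometrically whenever its expanding component dominates. The set of points whose orbits stay in this neighborhood therefore meets each translate of the expanding subspace at most once, so it is null. The interiors of countably many such neighborhoods cover all these fixed points. Taking iterated preimages completes the proof. □

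## 4 Results

We record two consequences for the uses of consolidation.

### 4.1 Dimensionality Reduction and Clustering

**Corollary 1.** *Suppose that the conclusions of Theorem 1 hold at some step. Put $\varrho=\sqrt{\varepsilon/\eta}$, and join output points at distance at most $\varrho$ by edges of Euclidean length. This graph is connected, and its path distance between $x_i$ and $x_j$ equals $d_M(z_i,z_j)+O(\varrho)$.*

*Proof.* We follow [26]. Cut a shortest geodesic into $O(1/\varrho)$ pieces of length at most $\varrho/2$. Replace each endpoint by an output point within $\varrho^2$ of it. This gives connectivity and the upper bound. Every edge lies within $O(\varrho^2)$ of $M$, where $\pi$ stretches lengths by at most $1+O(\varrho^2)$. This gives the lower bound. □

Thus, at any late iteration and with high probability, single linkage at scale $\varrho$ keeps the manifold in one cluster, and the graph distances used by Isomap are accurate.

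### 4.2 Output Density

With equal bandwidths, (3) gives $q\propto p^{1/\mu}$. The output covers the manifold, but it amplifies variations in the input density.

Choosing $\mu=h^2/\varepsilon^2$ instead gives $q=p$. The velocity is then $h^2$ times the difference of the smoothed scores of the data and of the output, which is Gaussian drifting with two bandwidths. The condition $\mu<\alpha/2$ becomes $\varepsilon^2>2(h^2+\sigma^2)$. Under the assumptions of Theorem 1, this filter recovers the noise-free sampling density in the sense of (6). Its update uses neither $m$ nor the value of $\sigma$.

## 5 Conclusions

At small bandwidth, Gaussian SAF with small steps, tiny perturbations and $\mu<\alpha/2$ covers a smooth closed manifold from every nearby start, with a nearly minimal number of points and no stopping time. With more points, the unperturbed filter has no collapsed stable fixed point near the manifold in the whole range $\mu<\alpha$.

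We have not proved that the individual points come to rest, or that linearly stable fixed points exist. Global convergence for unit steps or for $\alpha/2\le\mu<\alpha$ remains open, and median and anisotropic repulsion are not covered. Our constants depend on the ambient dimension, and the exponents are not optimized.

## References

[1] S. Wu, P. Bertholet, H. Huang, D. Cohen-Or, M. Gong, and M. Zwicker, "Structure-aware data consolidation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2018.

[2] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2002.

[3] Y. Lipman, D. Cohen-Or, D. Levin, and H. Tal-Ezer, "Parameterization-free projection for geometry reconstruction," *ACM Trans. Graph.*, 2007.

[4] H. Huang, D. Li, H. Zhang, U. Ascher, and D. Cohen-Or, "Consolidation of unorganized point clouds for surface reconstruction," *ACM Trans. Graph.*, 2009.

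[5] S. Faigenbaum-Golovin and D. Levin, "Manifold reconstruction and denoising from scattered data in high dimension via a generalization of $L_1$-median," arXiv:2012.12546.

[6] M. Hein and M. Maier, "Manifold denoising," *Adv. Neural Inf. Process. Syst.*, 2007.

[7] R. Li and Z. Yao, "Curvature-driven manifold fitting under unbounded isotropic noise," arXiv:2601.10133.

[8] W. Qiao and Z. Yao, "Manifold fitting by log-density ridges under Gaussian noise," arXiv:2612.35270.

[9] P. Degond and F.-J. Mustieles, "A deterministic approximation of diffusion equations using particles," *SIAM J. Sci. Stat. Comput.*, 1990.

[10] M. Deng, H. Li, T. Li, Y. Du, and K. He, "Generative modeling via drifting," arXiv:2602.04770.

[11] C.-H. Lai et al., "A unified view of score-based and drifting models," arXiv:2603.07514.

[12] A. Stéphanovitch and E. Aamari, "Convergence rates for generative drifting flows: Fixed-scale obstructions and multihead acceleration," arXiv:2609.15193.

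[13] K. Balasubramanian, "Finite-particle convergence rates for conservative and non-conservative drifting models," arXiv:2605.22795.

[14] M. Arbel, A. Korba, A. Salim, and A. Gretton, "Maximum mean discrepancy gradient flow," *Adv. Neural Inf. Process. Syst.*, 2019.

[15] S. Rota Nodari and S. Serfaty, "Renormalized energy equidistribution and local charge balance in 2D Coulomb systems," arXiv:1307.3363.

[16] K. Oelschläger, "A law of large numbers for moderately interacting diffusion processes," *Z. Wahrsch. Verw. Gebiete*, 1985.

[17] D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul, "Dimensionality of local minimizers of the interaction energy," *Arch. Ration. Mech. Anal.*, 2013.

[18] W. K. Allard, "An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled," *Proc. Sympos. Pure Math.*, vol. 44, 1986.

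[19] C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan, "How to escape saddle points efficiently," *Proc. ICML*, 2017.

[20] S. Ghosal and A. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, 2001.

[21] M. Avellaneda and F.-H. Lin, "Compactness methods in the theory of homogenization," *Comm. Pure Appl. Math.*, 1987.

[22] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, 1975.

[23] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

[24] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, 1959.

[25] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[26] M. Bernstein, V. de Silva, J. Langford, and J. Tenenbaum, "Graph approximations to geodesics on embedded manifolds," technical report, Stanford University, 2000.
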